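# Monotone Critical Values in Large Sequential Selection Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stock of $d$ commodities is kept in a convex region $N\Omega$. Independent, identically distributed offers change it by bounded integer vectors, and the objective is to maximize the long-run reward per period. With indivisible lots, bundles or quantity discounts, the optimal critical values need not be monotone in the stock. We prove that for large $N$ this failure is only a boundary effect.

We assume that trades can be refused, that the one-period problem is smooth and nondegenerate at the price balancing purchases and sales, and that the trades made at this price generate the lattice. Any holding cost is smooth, convex and of order $N^{-2}$. The relative value function, less a linear term, then converges with its rescaled first and second differences to the strictly concave solution of an elliptic equation. Hence the exactly optimal critical values are strictly monotone outside a boundary layer of width $o(N)$, where the stock spends a vanishing fraction of the time. For one commodity, the number of exceptional states is bounded independently of $N$. The loss against unlimited free storage is $(\lambda+o(1))N^{-2}$, where $\lambda$ is determined by the same equation.

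## CONTENTS

1. Introduction
2. Interior estimates
3. The limit equation
4. Monotonicity of the critical values
5. Applications

References

## 1. INTRODUCTION

A store holds whole units of $d$ commodities. In each period a random variable $\theta$ is observed, an action is chosen, and a reward is received. The stock then moves from $x$ to $x+a$, where $a$ lies in a fixed finite set $A\subset\mathbb Z^d$ containing $0$. The observations are independent and identically distributed.

This is a sequential selection process in the sense of Ikuta [10]. As there, a decision rule for one period matters only through its expected reward $r$ and the law $\sigma$ of $a$. Let $\mathcal B$ be the set of attainable pairs $(r,\sigma)$. We take it to be compact, as it is for randomized rules with finitely many actions and integrable rewards. Put

$$G(z)=\max_{(r,\sigma)\in\mathcal B}(r+\sigma\cdot z)\quad(z\in\mathbb R^A),\qquad H(q)=G\big((q\cdot a)_{a\in A}\big).\tag{1.1}$$

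Thus $H(q)$ is the best gain in one period when stock is valued at the price vector $q$. The following are assumed throughout.

**(A1)** Trades can be refused. That is, $\mathcal B$ contains a pair with $\sigma_0=1$ and, for each $a\ne0$ in $A$, a pair with $\sigma_a>0$ and $\sigma_0+\sigma_a=1$.

**(A2)** $H$ has a minimizer $p$, and $H(p+q)=H(p)+\frac12q^TMq+o(|q|^2)$ with $M$ positive definite. Near $z^*=(p\cdot a)_{a\in A}$, the function $G$ has a Lipschitz gradient.

**(A3)** The support of the probability vector $\mu=\nabla G(z^*)$ generates the group $\mathbb Z^d$.

Rewards need not be concave in the quantity traded. For example, suppose at most one offer arrives per period. It proposes the trade $a\neq0$ with probability $\nu_a>0$, at a reward with distribution $F_a$. With the shortage function $T_a(c)=\int(\theta-c)^+dF_a$,

$$G(z)=z_0+\sum_{a\neq0}\nu_aT_a(z_0-z_a).\tag{1.2}$$

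Here (A1)–(A3) hold whenever each $F_a$ has a finite mean and a continuous positive density on $\mathbb R$, and every integer vector is a sum of elements of $A$.

In general, $\nabla H(p)=0$ gives $\sum\mu_aa=0$. Some combination of the support of $\mu$ with positive integer coefficients therefore vanishes. By (A3), every integer vector is then a sum of elements of this support. The matrix $\Sigma=\sum\mu_aaa^T$ is positive definite.

Let $\Omega\subset\mathbb R^d$ be nonempty, bounded, open and convex. The lattice points of $N\overline\Omega$ lying more than a fixed distance from the boundary can all be reached from one another by steps of $A$ within $N\overline\Omega$. The state space $I_N$ is their communicating class. We allow a holding cost $N^{-2}k(x/N)$ per period, where $k\ge0$ is convex and infinitely differentiable on $\mathbb R^d$, possibly zero. The optimality equation is

$$g_N+h_N(x)=-\frac{k(x/N)}{N^2}+\max\Big\{r+\sum_a\sigma_ah_N(x+a)\Big\},\tag{1.3}$$

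where the maximum is over $(r,\sigma)\in\mathcal B$ with $x+\operatorname{supp}\sigma\subset I_N$.

A solution exists by the usual vanishing discount argument, since (A1) and communication bound the differences of the discounted values. The number $g_N$ is the optimal reward per period. We take any solution $h_N$ and normalize it so that

$$u_N(x)=h_N(x)-p\cdot x$$

has maximum $0$. A trade $a$ is better than no trade exactly when its reward exceeds the *critical value* $c_a(x)=h_N(x)-h_N(x+a)$.

**DEFINITION 1.** A state $x$ is *regular* if some price vector $q$ satisfies $h_N(y)<h_N(x)+q\cdot(y-x)$ for all $y\neq x$ in $I_N$.

At a regular state, $c_a(x-a)<c_a(x)$ for every $a\ne0$ with $x\pm a\in I_N$. In words, making a trade raises the critical value for making it again.

Write $D_iw(x)=w(x+e_i)-w(x)$, and set

$$Lv=\tfrac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_jv,\qquad Q(q)=\tfrac12q^TMq.$$

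**THEOREM 1.** Assume (A1)–(A3). There is exactly one pair $(u,\lambda)$ with $u\in C^2(\Omega)$, $\max u=0$, and

$$Lu+Q(\nabla u)+\lambda=k\ \text{ in }\Omega,\qquad u\to-\infty\ \text{ at }\partial\Omega.\tag{1.4}$$

The Hessian of $u$ is negative definite everywhere. For every compact $K\subset\Omega$, the following hold as $N\to\infty$.

(a) $g_N=H(p)-\lambda N^{-2}+o(N^{-2})$.

(b) Uniformly for lattice points $x\in NK$, the quantities $u_N(x)$, $ND_iu_N(x)$ and $N^2D_iD_jh_N(x)$ differ by $o(1)$ from $u$, $\partial_iu$ and $\partial_i\partial_ju$ at $x/N$.

(c) For all large $N$, every state in $NK$ is regular.

(d) If the stock is controlled by rules attaining the maximum in (1.3), the regular states have probability $1-o(1)$ under every stationary distribution.

**THEOREM 2.** Assume (A1)–(A3), with $d=1$ and $\Omega=(0,1)$. Put $y_x=h_N(x)-h_N(x-1)$.

(a) There is an $n_0$, independent of $N$, such that $y_x>y_{x+1}$ for $n_0\le x\le N-n_0$.

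(b) If $k=0$, then $\lambda=\pi^2\Sigma^2/(2M)$. Moreover, as $n=\min(x,N-x)\to\infty$,

$$y_x=p+\frac{\pi\Sigma}{MN}\cot\frac{\pi x}{N}+o(1/n),\qquad y_x-y_{x+1}\sim\frac{\pi^2\Sigma}{MN^2\sin^2(\pi x/N)}.$$

Both theorems are proved in Section 4.

Ikuta derives monotone critical values one problem at a time, chiefly by showing that a step of the recursion preserves concavity. The later structural theory uses the same induction and reaches special networks [14, 21]. With general lots the induction cannot work, because concavity is false. See [13, 17] for finite horizons and Section 5.4 for the present model. Theorems 1 and 2 instead obtain concavity from the smoothing effect of many periods. A linear counterpart is the eventual log-concavity of convolution powers [19].

The inverse-square relation between buffer size and loss goes back at least to Berry and Gallager [4]. It also underlies the pricing results of [12, 20], and Kim and Randhawa [12] solve a one-dimensional diffusion limit. Policies with loss $O(1/N)$ in closed networks are given in [11]. A restoring drift inversely proportional to the stock appears for a unit trading policy in [2]. Second-order expansions of the optimality equation are used to approximate values in [6], and uniform convergence of monotone schemes is classical [3]. These results do not give the sign of a second difference of $h_N$. To my knowledge, neither eventual monotonicity in this long-run problem nor the constant $\lambda$ for general trades in several commodities was known.

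Equation (1.4) is of the state-constrained type introduced by Lasry and Lions [16]. Section 3 adapts known tools to it, namely the envelope method of [1] and the constant rank principle of [7, 15]. The rescaling in Theorem 3 follows Gidas and Spruck [9]. The main new step is the regularity of the lattice equation in Section 2.

**REMARK 1.** The proofs use compactness and give no explicit $n_0$ or threshold for $N$. In (1.2), assumption (A2) excludes an atom of $F_a$ at $-p\cdot a$, and nothing is claimed in that case.

## 2. INTERIOR ESTIMATES

Constants $C$ and $c>0$ do not depend on $N$ or on the choice of $h_N$. Let $\rho(x)$ be the distance from $x$ to the boundary of $N\Omega$, and let $B(x,R)$ be the ball of radius $R$ about $x$. Write $Dw=(D_iw)_i$, and let $|D^jw(x)|$ be the largest absolute value of a $j$-th difference at $x$.

Put $\delta w(x)=(w(x+a)-w(x))_{a\in A}$ and

$$\Phi(z)=G(z^*+z)-G(z^*)-\mu\cdot z,\qquad \Delta w=\mu\cdot\delta w,$$

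$$\mathcal Gw=G(z^*+\delta w)-G(z^*)=\Delta w+\Phi(\delta w).$$

The function $\Phi$ is convex, nonnegative and Lipschitz. Its gradient is Lipschitz near $0$ and vanishes at $0$. Also $\Phi((q\cdot a)_a)=H(p+q)-H(p)$.

Let $\varepsilon_N=H(p)-g_N$ and $f_N(x)=\varepsilon_N-N^{-2}k(x/N)$. Whenever $x+A\subset I_N$, equation (1.3) reads

$$\mathcal Gu_N(x)+f_N(x)=0.\tag{2.1}$$

We fix a large constant $s$, depending only on $A$ and $\mu$. In particular, $|\delta w(x)|\le C\max_{B(x,s)}|Dw|$, and (2.1) holds when $\rho(x)\ge s$.

**LEMMA 1.**

(a) If $u_N-\varphi$, restricted to $(x+A)\cap I_N$, is largest at $x\in I_N$, then $\mathcal G\varphi(x)+f_N(x)\ge0$.

(b) We have $\varepsilon_N\ge0$, and $|Du_N(x)|\le C$ when $\rho(x)\ge s$.

**PROOF.** (a) For a pair $(r,\sigma)$ optimal at $x$,

$$H(p)-f_N(x)=r+\sigma\cdot(z^*+\delta u_N(x))\le r+\sigma\cdot(z^*+\delta\varphi(x))\le G(z^*+\delta\varphi(x)).$$

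(b) Taking $\varphi=0$ at a maximizer of $u_N$ gives $\varepsilon_N\ge0$. Then (2.1) and (A1) give $u_N(x+a)-u_N(x)\le C$ for all $a\in A$. Each of $\pm e_i$ is a sum of elements of $A$, so the bound on $Du_N$ follows for large $s$. Q.E.D.

**LEMMA 2.**

(a) For finitely supported $w$, we have $\|Dw\|^2\le C\|w\|\,\|\Delta w\|$ in the supremum norm.

(b) Let $R,J\ge1$. Suppose that $|w|\le b$ on $B(x_0,R+2s)$ and that

$$|\Delta w(x)|\le J\Big(R^{-1}\max_{B(x,s)}|Dw|+bR^{-2}\Big)\qquad\text{on }B(x_0,R).$$

Then $|Dw(x_0)|\le C_Jb/R$.

**PROOF.** (a) Let $P=I+\Delta/2$, the transition operator of a lazy random walk. Some fixed power of $P$ gives positive mass to both $0$ and $e_i$. Hence $n$ steps of the walk can be represented so as to contain a binomial number, with mean of order $n$, of independent fair choices between $0$ and $e_i$. Shifting a sum of $j$ such choices by $e_i$ changes its law by $O((j+1)^{-1/2})$ in total variation. Therefore

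$$\|DP^nw\|\le C(n+1)^{-1/2}\|w\|.$$

From $w=P^nw-\frac12\sum_{j<n}P^j\Delta w$ we get $\|Dw\|\le C(n^{-1/2}\|w\|+n^{1/2}\|\Delta w\|)$. For $w\ne0$, take $n=\lceil\|w\|/\|\Delta w\|\rceil$, noting that this ratio is at least $1/2$.

(b) Let $m$ be the maximum of $(R-|x-x_0|)|Dw(x)|$ on $B(x_0,R)$, attained at $x_1$. Put $2t=R-|x_1-x_0|$. If $t\le8s$, then $m\le Cb$.

Otherwise we use $|Dw|\le m/t$ on $B(x_1,t)$. Let $\chi$ be a smooth cutoff at scale $t$, equal to $1$ on $B(x_1,t/4)$ and to $0$ outside $B(x_1,t/2)$. Since $\mu$ has mean zero, $|\Delta\chi|\le C/t^2$. The identity

$$\Delta(\chi w)=\chi\Delta w+w\Delta\chi+\sum_a\mu_a(\delta\chi)_a(\delta w)_a$$

gives $\|\Delta(\chi w)\|\le CJ(m+b)/t^2$. Part (a), evaluated at $x_1$, yields $m^2\le CJb(m+b)$. Hence $m\le C_Jb$. Q.E.D.

**LEMMA 3.** Let $J\geq1$, and let $R$ be sufficiently large in terms of $J$. Suppose that $\rho(x_0)\ge2R$ and $|Du_N|\le J/R$ on $B(x_0,R)$. Then

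$$|D^2u_N(x_0)|+|f_N(x_0)|\le C_JR^{-2},\qquad |D^3u_N(x_0)|\le C_JR^{-3}.$$

**PROOF.** All arguments of $\Phi$ below are $O(J/R)$, so they lie where $\nabla\Phi$ is Lipschitz. Since $R\le CN$, we have $|D^jf_N|\le CR^{-2-j}$ for $j=1,2$.

Let $w=D_iu_N$. Differencing (2.1) gives $|\Delta w|\le C_J(R^{-1}|\delta w|+R^{-3})$. Lemma 2(b), applied on balls of radius $R/4$, gives $|D^2u_N|\le C_JR^{-2}$ on $B(x_0,R/2)$. Since $\mu$ has mean zero, the bound on $f_N$ follows from (2.1).

Now let $w=D_iD_ju_N$. The mixed difference of $\Phi(\delta u_N)$ is

$$\Phi(z+z'+z''+\delta w)-\Phi(z+z')-\Phi(z+z'')+\Phi(z),$$

where $z=\delta u_N$, $z'=\delta D_iu_N$ and $z''=\delta D_ju_N$. Its absolute value is at most $C_JR^{-1}|\delta w|+C|z'||z''|$. Hence $|\Delta w|\le C_J(R^{-1}|\delta w|+R^{-4})$ on $B(x_0,R/4)$, and Lemma 2(b) applies again. Q.E.D.

We record how limits will be taken. Suppose $|D^jw|\le JR^{-j}$ on $B(x,s)$ for $j=1,2,3$. The discrete Taylor formula and (A2) give, uniformly as $R\to\infty$ with $J$ fixed,

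$$R^2\mathcal Gw(x)=\tfrac12\sum_{i,j}\Sigma_{ij}R^2D_iD_jw(x)+Q(R\,Dw(x))+o(1).\tag{2.2}$$

Suppose further that functions on grids of mesh tending to zero are locally uniformly bounded, together with their difference quotients up to order three. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a $C^2$ function. Its first and second difference quotients converge to the corresponding derivatives. We call this $C^2$ convergence.

The next lemma removes the oscillations caused by indivisible lots.

**LEMMA 4.** Let $w:\mathbb Z^d\to\mathbb R$ satisfy $\mathcal Gw+\varepsilon=0$ for a constant $\varepsilon\ge0$. If $|Dw|$ attains a finite maximum $\alpha$, then $\alpha=0$.

**PROOF.** *Step 1: $w$ is sublinear.* Let $\bar w$ be the average of the translates of $w$ by the points of $\{0,\dots,n-1\}^d$. Then $|\bar w-w|\le C\alpha n$ and $|D^2\bar w|\le2\alpha/n$. Convexity of $G$ gives $\mathcal G\bar w\le-\varepsilon$. Therefore

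$$\varepsilon+H(p+D\bar w)-H(p)\le C\alpha/n$$

everywhere. It follows that $\varepsilon=0$. By (A2) and convexity, also $\|D\bar w\|\to0$ as $n\to\infty$. Thus $w(y)=o(|y|)$.

*Step 2: a closed set of states.* Choose $e=\pm e_i$ so that $Z=\{y:w(y)-w(y-e)=\alpha\}$ is nonempty. For each $y$, choose a subgradient $\sigma(y)$ of $G$ at $z^*+\delta w(y)$. It is a probability vector. Since $G(z^*+\delta w(\cdot))$ is constant, the subgradient inequality gives, for $y\in Z$,

$$0\ge\sigma(y)\cdot(\delta w(y-e)-\delta w(y))=\sum_a\sigma_a(y)\big(\alpha-w(y+a)+w(y+a-e)\big).$$

Every term is nonnegative. Hence $y+\operatorname{supp}\sigma(y)\subset Z$ for all $y\in Z$.

*Step 3: a maximum on this set.* By Step 1, $w(y)-|y|/n$ has a maximizer $y_n$ on $Z$. Along a subsequence, $w(y_n+\cdot)-w(y_n)$, $\sigma(y_n+\cdot)$ and the indicator of $Z-y_n$ converge pointwise. Call the resulting objects $\tilde w$, $\tilde\sigma$ and $\tilde Z$. They retain the equation, the subgradient property and the conclusion of Step 2. In addition,

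$$0\in\tilde Z,\qquad \tilde w(0)=0,\qquad \tilde w(-e)=-\alpha,\qquad \tilde w\le0\ \text{ on }\tilde Z.$$

Take $y\in\tilde Z$ with $\tilde w(y)=0$, and write $z=\delta\tilde w(y)$ and $\sigma=\tilde\sigma(y)$. Then $z_a\le0$ on the support of $\sigma$. On the other hand,

$$G(z^*)\ge G(z^*+z)-\sigma\cdot z=G(z^*)-\sigma\cdot z.$$

So $z_a=0$ on this support, and equality holds. Consequently $\sigma$ is also a subgradient at $z^*$, which forces $\sigma=\mu$.

The set $\{y\in\tilde Z:\tilde w(y)=0\}$ is thus closed under the steps of $\mu$. It contains $0$, so it is all of $\mathbb Z^d$. Hence $\alpha=0$. Q.E.D.

**THEOREM 3.** There is a constant $C$ such that

$$|D^ju_N(x)|\le C\rho(x)^{-j}\qquad(j=1,2,3)$$

whenever $\rho(x)\ge C$. Moreover $0\le\varepsilon_N\le CN^{-2}$ for large $N$.

**PROOF.** It suffices to bound $m_N=\max_{\rho(x)\ge s}\rho(x)|Du_N(x)|$. Lemma 3 with $R=\rho(x)/2$ then gives the higher differences. Applied at a point with $\rho\ge cN$, it also bounds $\varepsilon_N$.

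Suppose $m_N\to\infty$ along a sequence. Let $x_N$ attain the maximum, and put $\alpha_N=|Du_N(x_N)|\le C$. Then $\rho(x_N)=m_N/\alpha_N$. For every fixed $T$, maximality gives

$$|Du_N|\le(1+o(1))\alpha_N\qquad\text{on }B(x_N,T/\alpha_N).\tag{2.3}$$

We may assume $\alpha_N\to\alpha$.

If $\alpha>0$, a subsequence of $u_N(x_N+\cdot)-u_N(x_N)$ converges pointwise on $\mathbb Z^d$. The limit satisfies $\mathcal Gw+\varepsilon=0$ for some $\varepsilon\ge0$, and $|Dw|\le|Dw(0)|=\alpha$. This contradicts Lemma 4.

If $\alpha=0$, put $R=1/\alpha_N$. Then $R\to\infty$ and $R/N\to0$. By (2.3) and Lemma 3, a subsequence of $u_N(x_N+R\xi)-u_N(x_N)$ converges in $C^2$ to a function $v$ on $\mathbb R^d$. By (2.2),

$$Lv+Q(\nabla v)+\lambda'=0,\qquad \lambda'=\lim R^2\varepsilon_N\ge0.$$

Also $|\partial_iv|\le1$ for all $i$, with equality at the origin for some $i$.

By elliptic regularity $v$ is smooth, and $\partial_iv$ solves the linear equation $Lw+M\nabla v\cdot\nabla w=0$. The strong maximum principle makes $|\partial_iv|=1$ everywhere for that $i$. Hence $Lv\le-c$. The integral of $Lv$ over a ball of radius $T$ is then at most $-cT^d$. The divergence theorem shows that it is $O(T^{d-1})$, a contradiction. Q.E.D.

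## 3. THE LIMIT EQUATION

We use Hopf's maximum principle in the form with touching functions, due to Calabi [8]. The short proof is included because a zero-order term is needed.

**LEMMA 5.** Let $w\le0$ be continuous on $\Omega$ and vanish somewhere, and let $\Gamma\geq0$ be locally bounded. Suppose that at each $\xi$ some $C^2$ function $\psi$ touches $w$ locally from below, with $L\psi\ge-\Gamma(|\nabla\psi|+|\psi|)$ at $\xi$. Then $w\equiv0$.

**PROOF.** Otherwise there is a closed ball in $\Omega$, with center $\xi_0$ and radius $t$, on which $w$ vanishes only at one boundary point $\xi_1$. Let $\zeta=e^{-m|\xi-\xi_0|^2}-e^{-mt^2}$. For large $m$, we have $L\zeta>\Gamma(|\nabla\zeta|+\zeta^+)$ on a fixed small ball about $\xi_1$.

For small $\eta>0$, the function $w+\eta\zeta$ is negative on the boundary of this ball and zero at $\xi_1$. It therefore has a nonnegative interior maximum. At that point $|\psi|\le\eta\zeta$, $\nabla\psi=-\eta\nabla\zeta$ and $L\psi\le-\eta L\zeta$. This contradicts the hypothesis. Q.E.D.

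**THEOREM 4.** If $(u,\lambda)$ and $(v,\lambda')$ are $C^2$ solutions of (1.4), then $\lambda=\lambda'$ and $u-v$ is constant. The Hessian of $u$ is negative definite everywhere.

**PROOF.** Both functions are smooth by elliptic regularity. We may assume that $u\le0$ and $0\in\Omega$.

*Step 1: the envelope.* Let $U$ be the concave envelope of $u$. A point within $\eta$ of the boundary is within $\eta$ of a supporting hyperplane. Any convex combination representing it puts weight at least $1/2$ within $2\eta$ of that hyperplane. Hence $U\to-\infty$ at $\partial\Omega$.

By Carathéodory's theorem and compactness, each $\xi\in\Omega$ has a convex representation $\xi=\sum t_j\xi_j$ with $t_j>0$, $\xi_j\in\Omega$ and $U(\xi)=\sum t_ju(\xi_j)$. A plane supporting $U$ at $\xi$ touches $u$ at every $\xi_j$. So $U$ is differentiable, and $\nabla u(\xi_j)=\nabla U(\xi)$. Concavity and $U\to-\infty$ imply $|\nabla U|\to\infty$ at $\partial\Omega$.

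The function $\psi(\xi')=\sum t_ju(\xi_j+\xi'-\xi)$ touches $U$ from below at $\xi$. Convexity of $k$ gives

$$L\psi(\xi)+Q(\nabla U(\xi))+\lambda=\sum t_jk(\xi_j)\ge k(\xi).\tag{3.1}$$

*Step 2: comparison.* For $\tau\ge1$ and $0<\beta<1$, the function $\tau U-v(\beta\,\cdot)$ attains its maximum at some $\xi\in\Omega$. The first- and second-order conditions for $\tau\psi-v(\beta\,\cdot)$, together with (3.1), yield

$$\tau(\tau-1)Q(\nabla U(\xi))\le\tau(\lambda-k(\xi))-\beta^2(\lambda'-k(\beta\xi)).\tag{3.2}$$

Taking $\tau=1$ and $\beta\to1$ gives $\lambda'\le\lambda$. By symmetry, $\lambda'=\lambda$.

Next take $\beta=1/\tau$ and let $\tau\downarrow1$. The right side of (3.2) is $O(\tau-1)$, so the maximizers remain in a compact subset of $\Omega$. Any limit point maximizes $U-v$ on $\Omega$.

At every point, (3.1) gives $L(\psi-v)\ge Q(\nabla v)-Q(\nabla\psi)\ge-\Gamma|\nabla(\psi-v)|$, with $\Gamma$ locally bounded. Lemma 5 shows that $U-v$ is constant. This holds also with $v=u$. Hence $u$ is concave and $u-v$ is constant.

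*Step 3: strictness.* Let $w\le0$ be the largest eigenvalue of $\nabla^2u$. At a given point take a corresponding unit eigenvector $e$. Then $\psi=\partial_e^2u$ touches $w$ from below. Differentiating (1.4) twice gives, at that point,

$$L\psi=\partial_e^2k-M\nabla u\cdot\nabla\psi-\psi^2e^TMe\ge-\Gamma(|\nabla\psi|+|\psi|),$$

again with $\Gamma$ locally bounded. By Lemma 5, either $w<0$ everywhere or $w\equiv0$. The latter is impossible, since $u+|\xi|^2$ has an interior maximum, where $w\le-2$. Q.E.D.

## 4. MONOTONICITY OF THE CRITICAL VALUES

### 4.1 Behavior at the boundary

**LEMMA 6.** There are $\gamma,\kappa>0$ such that each $\eta\in(0,1)$ has an $R_\eta$ with the following property. Let $R_\eta\le R\le\kappa N$, and let $\ell$ be the signed distance from a supporting hyperplane of $N\Omega$, positive inside. Then every $x\in I_N$ with $\ell(x)<R$ satisfies

$$u_N(x)\le\gamma\log\Big(\frac{\ell(x)}R+\eta\Big)+\max\{u_N(y):y\in I_N,\ R\le\ell(y)\le R+s\}.$$

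**PROOF.** Choose $\gamma$ with $\gamma M\le\Sigma/2$. Let $\varphi=\gamma\log(\ell/R+\eta)$, and let $e$ be the unit normal. On $0\le\ell<R$, formula (2.2) gives

$$R^2\mathcal G\varphi=\frac{-\gamma e^T\Sigma e+\gamma^2e^TMe}{2(\ell/R+\eta)^2}+o(1)\le-c$$

for $R\ge R_\eta$, where $c$ is independent of $\eta$ and $e$. By Theorem 3, $R^2f_N\le C\kappa^2$, which is less than $c$ for small $\kappa$.

By Lemma 1(a), the maximum of $u_N-\varphi$ on $I_N\cap\{\ell\le R+s\}$ is therefore attained where $\ell\ge R$. There $\varphi\ge0$. Q.E.D.

Take $R=\kappa N$ and the nearest supporting hyperplane, and recall that $u_N\le0$. For each $\eta$ and all large $N$, we obtain

$$u_N(x)\le\gamma\log\Big(\frac{\rho(x)}{\kappa N}+\eta\Big)\qquad(x\in I_N).\tag{4.1}$$

### 4.2 Several commodities

**PROOF OF THEOREM 1.** By (4.1) with $\eta=1/2$, every maximizer of $u_N$ has $\rho\ge\kappa N/2$. Theorem 3 then bounds $u_N(N\,\cdot)$ and its difference quotients up to order three on compact subsets of $\Omega$. It also bounds $N^2\varepsilon_N$.

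Every subsequence thus has a further subsequence along which $u_N(N\,\cdot)\to u$ in $C^2$ and $N^2\varepsilon_N\to\lambda$. The limit has maximum $0$. It satisfies (1.4) by (2.1), (2.2) and (4.1). By Theorem 4 the limit is unique and has negative definite Hessian. This proves the opening assertions, (a) and (b).

(c) Put $E_N(x)=u_N(x)-u(x/N)$. For $x\in NK$, let $q=N^{-1}\nabla u(x/N)+DE_N(x)$. We show that

$$u_N(y)<u_N(x)+q\cdot(y-x)\qquad(y\in I_N,\ y\ne x),\tag{4.2}$$

so that $x$ is regular with price vector $p+q$.

Since $q=O(1/N)$, the right side is at least $-C_1$, where $C_1$ depends on $K$. Choose $\eta$ so small that $\gamma\log2\eta<-C_1$ and that $K$ lies in the compact convex set $K'=\{\xi\in\Omega:\operatorname{dist}(\xi,\partial\Omega)\ge\kappa\eta\}$. For $y\notin NK'$, inequality (4.1) gives (4.2).

For $y\in NK'$, negative definiteness gives

$$u(y/N)\le u(x/N)+N^{-1}\nabla u(x/N)\cdot(y-x)-cN^{-2}|y-x|^2.$$

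By (b), the second differences of $E_N$ are uniformly $o(N^{-2})$ near $NK'$. Summing along a shortest lattice path that follows the segment from $x$ to $y$ gives

$$|E_N(y)-E_N(x)-DE_N(x)\cdot(y-x)|\le o(N^{-2})|y-x|^2.$$

The two inequalities prove (4.2) for large $N$.

(d) Let $X$ have a stationary distribution, and let $(r,\sigma)$ be the pair used at $X$. For any function $\varphi$,

$$r+\sigma\cdot(z^*+\delta\varphi(X))\le H(p)+\mathcal G\varphi(X).$$

By stationarity the second term on the left has mean zero, and $\mathbb Er\ge g_N$. Hence $-\mathbb E\,\mathcal G\varphi(X)\le\varepsilon_N$.

Fix $\xi_0\in\Omega$ and $0<\eta<1/2$. Let $S(x)=\eta\xi_0+(1-\eta)x/N$ and $\varphi=\frac12u\circ S$. By (2.2) and (1.4), uniformly on $I_N$,

$$N^2\mathcal G\varphi=(1-\eta)^2\big(\tfrac12(k-\lambda)-\tfrac14Q(\nabla u)\big)\circ S+o(1).$$

Thus $\limsup_N\mathbb E\,Q(\nabla u(S(X)))\le C$, with $C$ independent of $\eta$.

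If $\rho(X)\le\eta N$, then $S(X)$ is within $C\eta$ of $\partial\Omega$. Since $|\nabla u|\to\infty$ at the boundary, Markov's inequality gives

$$\lim_{\eta\to0}\limsup_{N\to\infty}\mathbb P(\rho(X)\le\eta N)=0.$$

Together with (c), this proves (d). Q.E.D.

### 4.3 One commodity

**PROOF OF THEOREM 2.** Take any sequence of states $x=x_N$ with $\min(x,N-x)\to\infty$. Passing to a subsequence, let $x/N\to\xi_*$. If $0<\xi_*<1$, Theorem 1 gives $N(y_x-p)\to u'(\xi_*)$ and $N^2(y_x-y_{x+1})\to-u''(\xi_*)>0$.

Suppose $\xi_*=0$; the case $\xi_*=1$ is its mirror image. By Theorem 3, a subsequence of $u_N(x\xi)-u_N(x)$ converges in $C^2$ on $(0,\infty)$ to a function $v$. Since $x^2f_N\to0$,

$$\Sigma v''+M(v')^2=0,\qquad v(1)=0.$$

Lemma 6 with $R=x$ gives $v(\xi)\le\gamma\log(\xi+\eta)$ on $(0,1)$ for every $\eta$. The function $e^{Mv/\Sigma}$ is therefore affine, tends to $0$ at $0$, and equals $1$ at $1$. Hence $v=(\Sigma/M)\log\xi$, and

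$$x(y_x-p)\to\Sigma/M,\qquad x^2(y_x-y_{x+1})\to\Sigma/M.\tag{4.3}$$

No such sequence can therefore consist of states with $y_x\le y_{x+1}$. This proves (a).

For $k=0$, substitution shows that the solution of (1.4) is

$$u(\xi)=\frac{\Sigma}{M}\log\sin\pi\xi,\qquad \lambda=\frac{\pi^2\Sigma^2}{2M}.$$

The interior limits and (4.3) give (b) along each subsequence considered, and hence in general. Q.E.D.

**REMARK 2.** Suppose each action determines the change in stock. Part (a) implies that, for every observation $\theta$, the optimal net purchase is nonincreasing on $n_0+s\le x\le N-n_0-s$. Indeed, $h_N(x+a')-h_N(x+a)$ is strictly decreasing there whenever $a'>a$.

## 5. APPLICATIONS

Throughout this section $k=0$.

### 5.1 Warehouse problem [2], [10]

In each period up to $b$ units can be bought, or up to $b'$ sold, at unit price $\theta$. The integers $b,b'\geq0$ are random and bounded, have positive means, and are independent of $\theta$. Suppose their possible positive values have greatest common divisor $1$. Let $\theta$ have distribution $F$ with finite mean, and let $p$ solve $F(p)\,\mathbb Eb=(1-F(p))\,\mathbb Eb'$. Suppose $F$ has a continuous positive density $f$ near $p$.

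Given the offer and $z$ near $z^*$, each quantity is chosen on an interval of prices. Its finite endpoints are near $p$ and are Lipschitz in $z$. Thus (A1)–(A3) hold, with

$$M=f(p)\,\mathbb E(b+b'),\qquad\Sigma=F(p)\,\mathbb Eb^2+(1-F(p))\,\mathbb Eb'^2.$$

The same argument gives the same constants if offers must be taken whole. Theorem 2 therefore covers indivisible lots, and indivisibility costs only $o(N^{-2})$ per period.

For $b=b'=1$, which is Example 3 in Section 5.3 of [10], $p$ is the median and

$$g_N=\mathbb E|\theta-p|-\frac{\pi^2}{4f(p)N^2}+o(N^{-2}).$$

### 5.2 Customer selection problem [10], [18]

Let $x$ be a backlog. In each period at most one of two things happens. With probability $\nu_a>0$, an indivisible order of size $a>0$ arrives, with reward distribution $F_a$ of finite mean. With probability $\omega_j>0$, up to $j$ units of work can be completed. There are finitely many sizes $a$ and $j$, and their greatest common divisor is $1$.

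Suppose each $F_a$ has a continuous positive density on $(0,\infty)$, and that the system is overloaded:

$$\sum_a a\nu_a(1-F_a(0))>\sum_j j\omega_j>0.$$

Then $p<0$, so the service term of $G$ is linear near $z^*$, and (A1)–(A3) hold. By Theorem 2, the critical reward for each order size increases strictly with the backlog, apart from a bounded number of states at the two ends. The backlog model in Section 5.11 of [10] has one order size and unit service; unequal service times are studied in [18].

### 5.3 Bundles and shared storage [11]

Model (1.2) allows purchases and sales of arbitrary bundles, as well as conversions between commodities. The region $\Omega$ may describe separate bins, a shared floor, or the distribution of a fleet among stations. Under the conditions following (1.2),

$$\Sigma=\sum_a\nu_a(1-F_a(-p\cdot a))\,aa^T,\qquad M=\sum_a\nu_aF_a'(-p\cdot a)\,aa^T.$$

Theorem 1(b) also gives the cross effects. Uniformly on compact sets,

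$$c_a(x+e_i)-c_a(x)=-N^{-2}\big(a\cdot\nabla\partial_iu(x/N)+o(1)\big).$$

If $M=\beta\Sigma$ for a scalar $\beta$, then $e^{\beta u}$ is the first Dirichlet eigenfunction of $-L$ on $\Omega$, with eigenvalue $\beta\lambda$. In that case the concavity of $u$ and the next corollary are due to Brascamp and Lieb [5].

**COROLLARY 1.** For bounded open convex $\Omega_0,\Omega_1$ and $0<t<1$,

$$\lambda((1-t)\Omega_0+t\Omega_1)\le(1-t)\lambda(\Omega_0)+t\lambda(\Omega_1).$$

In particular, with separate bins the leading loss is a convex function of the bin sizes.

**PROOF.** Let $v_0,v_1,v$ solve (1.4) on $\Omega_0$, $\Omega_1$ and $\Omega=(1-t)\Omega_0+t\Omega_1$. We may assume $0\in\Omega$. For $0<\tau<1$, put $v^\tau=v(\tau\,\cdot)$ and maximize

$$(1-t)v_0(\xi_0)+tv_1(\xi_1)-v^\tau((1-t)\xi_0+t\xi_1).$$

The maximum is interior, and the three gradients agree there. Moving $\xi_0$ and $\xi_1$ by the same vector gives $(1-t)Lv_0+tLv_1\le Lv^\tau$. By (1.4), this says $\tau^2\lambda(\Omega)\le(1-t)\lambda(\Omega_0)+t\lambda(\Omega_1)$. Let $\tau\to1$. Q.E.D.

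### 5.4 Two counterexamples

**Example 1: exceptional states can occur at every large capacity.** Let $A=\{0,\pm2,\pm3\}$, and give the five actions independent standard Gumbel rewards shifted to have mean zero. Then $G(z)=\log\sum_ae^{z_a}$, and (A1)–(A3) hold with $p=0$.

Put $\psi=e^{h_N}$ on $\{0,\dots,N\}$ and $\psi=0$ elsewhere. Equation (1.3) becomes

$$\Lambda\psi(x)=\sum_{a=\pm2,\pm3}\psi(x+a),\qquad\Lambda=e^{g_N}-1\le4.$$

Let $N\ge9$. The positive eigenvector is unique up to scale, so $\psi(x)=\psi(N-x)$.

Suppose $h_N$ were concave. The ratios $t_x=\psi(x)/\psi(x-1)$ would be nonincreasing, and symmetry would give $t_5\ge1$. The equations at $0$ and $1$ read $\Lambda=t_1t_2(1+t_3)=t_2t_3(1+t_4)$. They force $t_1=\dots=t_4=t$ with $t^2+t^3\le4$, so $t<1.32$. The equation at $2$ then gives $t_5=t-t^{-4}<1$, a contradiction.

**Example 2: assumption (A3) cannot be dropped.** Take the warehouse of Section 5.1 with $p>0$ and $b=b'=2$, taken whole. Add trades of one unit at a prohibitive fixed cost. Then (A1) and (A2) hold, but $\mu$ generates only $2\mathbb Z$.

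For odd $N$, let $h'$ be the relative value function of the warehouse without unit trades, with stock counted in pairs and capacity $(N-1)/2$. Then $h_N(x)=h'(\lfloor x/2\rfloor)$ solves (1.3) on $\{0,\dots,N\}$. Its marginal values alternate between $0$ and approximately $2p$ throughout the interior.
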